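# Minimax Spamming Loss for News Dissemination

Claude

*Autonomous unpublished manuscript*

**Abstract**

A news item with an unknown topic vector in $\mathbb R^\tau$ is pushed to a sequence of users, who return logistic feedback. For this model Su gave an $O(\log T)$ bound on the expected spamming loss. We determine the minimax spamming loss up to absolute constants, jointly in the horizon, the number of topics, the signal strength and the targeting precision. For fixed norms it is $\Theta(\sqrt\tau)$ over an infinite horizon. For strong signals in high dimension it grows as $\Theta(\log\log T)$. Our algorithm needs neither the horizon nor the signal strength, and it is also optimal for the number of spammed users. When the topic vector has norm at least twice the targeting radius, the same spamming bounds hold together with the optimal training regret $\frac\tau2\log T+O(1)$.

## 1 Introduction

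A platform that pushes a fresh news item has to find its audience by showing the item to people. Every exposure gives information about the item, and every exposure to an uninterested user is spam. We ask how much spam is unavoidable.

Massoulié, Ohannessian and Proutière [2] studied this question for items with a single topic. Su [1] proposed a multi-topic model with logistic feedback, in which each user is drawn from a small ball around the current estimate. For stochastic gradient descent, [1] states $O(\sqrt T)$ training regret and $O(\log T)$ expected regret. It then bounds the spamming loss by the expected regret, which gives $O(\log T)$ with no matching lower bound.

Much is known about training regret. Logarithmic regret holds for logistic regression even on adversarial data [7, 8], and $\frac\tau2\log T$ is the classical rate for parametric prediction [9, 14]. For spamming loss, the closest results are on satisficing bandits, where the total deficit of the chosen arms' mean rewards below a threshold can be kept constant [3, 4]. In the present model an arm is a ball of users, and a ball with no deficit can still spam half of its users, so those results do not bound the spam that users receive. The regret bound for logistic bandits on the ball in [5] has a $\tau^2$ term. Even with a linear link, finding a direction of constant correlation with the unknown vector takes about $\tau^2$ samples [6].

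In this report we show that avoiding spam is much cheaper than learning the topic vector, and we find its exact order. With unit norms, the optimal loss is of order $\sqrt\tau$ and the optimal number of spammed users is of order $\tau$. A second, logarithmic term appears for strong signals, so the optimal loss is not monotone in the signal strength.

Several ingredients come from earlier work. We update only on negative feedback, as the perceptron updates only on mistakes, and we extract a gradient from random perturbations as in [10]. That a mistake made at a large margin is especially informative is a central idea of [11]. Our lower bounds follow [6] in controlling the correlation of an action with the unknown vector by the information collected so far. The new step, in both the upper and the lower bounds, is to measure progress per unit of spam. No proof below relies on [1].

## 2 Online Dissemination Policies

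### 2.1 Problem Description

Let $\tau\ge2$, $0<\epsilon\le H/2$, $\mathcal F=\{\theta\in\mathbb R^\tau:\|\theta\|\le H\}$ and $h(z)=1/(1+e^{-z})$. The topic vector $\theta^*\in\mathcal F\setminus\{0\}$ is unknown.

At step $t$, a policy chooses $\theta_t\in\mathcal F$ using the past and its own randomness. It then observes the user $x_t=\theta_t+\epsilon u_t$, where $u_t$ is a fresh uniform point of the unit ball. It also observes $y_t\in\{0,1\}$, which equals $1$ with probability $h(x_t^T\theta^*)$. We call $y_t=0$ a *dislike*.

The total spamming loss and the number of spammed users are
$$K_T=\sum_{t\le T}\big(1-2h(x_t^T\theta^*)\big)_+,\qquad N_T=\sum_{t\le T}\mathbf 1\{x_t^T\theta^*<0\}.$$
Section 6 of [1] uses the variant $K_T^\circ$ in which $\theta_t$ replaces $x_t$. Since $u_t^T\theta^*\le0$ with probability $1/2$, we have $E[K_T^\circ]\le2E[K_T]$. Our upper bounds therefore cover both definitions.

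Let $L(\theta,(x,y))=-yx^T\theta+\log(1+e^{x^T\theta})$ and $F_T(\theta)=\sum_{t\le T}L(\theta,(x_t,y_t))$. The training regret and the expected regret are
$$R_T=\sum_{t\le T}L(\theta_t,(x_t,y_t))-\min_{\mathcal F}F_T,\qquad \bar R_T=E\Big[\sum_{t\le T}L(\theta_t,(x_t,y_t))-F_T(\theta^*)\Big].$$

### 2.2 Results

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Write $\log_+x=\log\max\{1,x\}$ and
$$\rho=\frac\epsilon H,\qquad b=\frac{H\|\theta^*\|}{\sqrt\tau},\qquad \Gamma_T=1+\frac{\log_+\min\{b,\ \tau,\ \log T\}}{\log(1/\rho)}.$$

**Theorem 1.** *Let $1\le T\le\infty$.*

*(a) Algorithm 1, whose only inputs are $\tau,H,\epsilon$, satisfies for every $\theta^*$*
$$E[K_T]\le C\,(b^{-1}+\Gamma_T),\qquad E[N_T]\le C\,(b^{-2}+\Gamma_T).$$

*(b) For every $r\in(0,H]$, taking the infimum over all policies, including those that know $r$ and $T$,*
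$$\inf\sup_{\|\theta^*\|=r}E[K_T]\asymp\min\{\rho bT,\ b^{-1}+\Gamma_T\},\qquad \inf\sup_{\|\theta^*\|=r}E[N_T]\asymp\min\{T,\ b^{-2}+\Gamma_T\}.$$

The first entry of each minimum is attained by always choosing $\theta_t=0$. Three cases illustrate the theorem.

- If $Hr\le\sqrt\tau$, the minimax loss over an infinite horizon is of order $\sqrt\tau/(Hr)$, for every $\epsilon$.
- If $b,\tau\ge\log T$ and $\rho$ is fixed, it is of order $\log\log T$.
- For large $T$, taking $b=(\rho T)^{-1/2}$ gives order $\sqrt{\rho T}$. So no logarithmic bound on $E[K_T]$ holds uniformly over $\mathcal F$.

**Theorem 2.** *There is $C'=C'(\tau,H,\epsilon)$ such that Algorithm 2 satisfies, for every $\theta^*$ and every finite $T$,*
$$\bar R_T\le E[R_T]\le\tfrac\tau2\log T+C',\qquad E[K^\circ_\infty]<\infty.$$
*If $\|\theta^*\|\ge2\epsilon$, it also satisfies the bounds of Theorem 1(a), with absolute constants. Every policy has $\sup_{\theta^*}\bar R_T\ge\frac\tau2\log T-C'$.*

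Some condition on $\|\theta^*\|$ is needed here. If $\|\theta^*\|<\epsilon$, a fixed fraction of the ball around $\theta^*$ is uninterested, so estimates that converge to $\theta^*$ make $K_T$ linear.

## 3 Properties of Negative Feedback

This section describes what a dislike reveals and how much spam it costs. We use two standard facts.

First, call a density on $\mathbb R$ *strongly log-concave with parameter $\sigma^2$*, or SLC$(\sigma^2)$, if it is $e^{-x^2/(2\sigma^2)}$ times a log-concave function. Its variance is at most $\sigma^2$ [12], and the parameters add under convolution [13]. Exponential tilts of an SLC$(2)$ law are SLC$(2)$, so its log moment generating function has second derivative at most $2$. Hence an SLC$(2)$ variable $X$ satisfies
$$Ee^{t(X-EX)}\le e^{t^2},\qquad P(\pm(X-EX)\ge x)\le e^{-x^2/4}\quad(x\ge0).\tag{1}$$

Second, if $U$ is uniform on the unit sphere of $\mathbb R^d$, the even moments of $Y=\sqrt d\,U_1$ are at most those of a standard Gaussian. In particular,
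$$EY^2=1,\qquad EY^4\le3,\qquad Ee^{tY}\le e^{t^2/2},\qquad Ee^{Y^2/4}\le\sqrt2.\tag{2}$$

### 3.1 Log-Concavity

Let $v=\theta^*/\|\theta^*\|$. For $\alpha\in(0,1]$ and independent uniform points $u,u'$ of the unit ball, put
$$\zeta=\alpha u+(1-\alpha)u',\qquad X=-\sqrt\tau\,v^T\zeta.$$
Then $X$ is symmetric and $|X|\le\sqrt\tau$. When $\alpha=1$ we also write $Z$ for $X$. The density of $Z$ is $f_0(z)\propto(1-z^2/\tau)^{(\tau-1)/2}$.

**Lemma 1.** *The law of $X$ is SLC$(2)$, and $f_0\le C$. For $0\le x\le\sqrt\tau/2$ we have $P(X\ge x)\ge e^{-C(1+x^2)}$.*

*Proof.* The function $(-\log f_0)'(z)=(\tau-1)z/(\tau-z^2)$ has derivative at least $1/2$. So $Z$ is SLC$(2)$, and so is $X$, because $\alpha^2+(1-\alpha)^2\le1$. Also
$$0\le(-\log f_0)'(z)\le3z\qquad(0\le z\le3\sqrt\tau/4).\tag{3}$$
Thus $f_0(z)\ge f_0(0)e^{-3z^2/2}$ on this interval, while $f_0(z)\le f_0(0)e^{-z^2/4}$ everywhere. It follows that $f_0(0)\asymp1$. Integrating over $[x,x+1/4]$ gives the tail bound for $Z$, and $P(X\ge x)\ge P(Z\ge x)^2$. □

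### 3.2 Drift

Suppose that a user's similarity $x^T\theta^*$ equals $\kappa(m-X)$, for a slope $\kappa>0$ and a margin $m\in\mathbb R$. The dislike probability $p(m)=E\,h(\kappa(X-m))$ is decreasing in $m$. Restricting to $X\ge0$ gives
$$p(m)\ge\tfrac14e^{-\kappa m_+}.\tag{4}$$
Let $Q_m$ be the law of $X$ given a dislike, and let $\mu(m)$ be its mean. Since $h$ is log-concave, $Q_m$ is SLC$(2)$.

**Lemma 2.** *For every $m$, the law $Q_m$ stochastically dominates the law of $X$, and $0\le\mu(m)\le2\kappa$. For $m\ge0$,*
$$\mu(m)\ge c\min\{\kappa,\ 1+m,\ \sqrt\tau\}.$$

*Proof.* A nondecreasing likelihood ratio implies stochastic domination. Both $h(\kappa(x-m))$ and $e^{\kappa x}/h(\kappa(x-m))=e^{\kappa x}+e^{\kappa m}$ increase in $x$. So $Q_m$ lies between the law of $X$ and its tilt by $e^{\kappa x}$, whose mean is at most $2\kappa$.

Let $m\ge0$ and $\nu=\min\{\kappa,1+m,\sqrt\tau\}$. The ratio $h(\kappa(x-m))/h(\kappa x)$ is nondecreasing in $x$. With Lemma 1 this gives
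$$\mu(m)\ge\mu(0)=E[X\tanh(\kappa X/2)]\ge c\min\{1,\kappa\}.$$
This proves the claim when $\nu$ is below any fixed absolute constant.

For $\nu\ge2$, put $a=\delta\nu$ with $\delta\le1/4$, so that $2a\le\min\{m,\sqrt\tau/2\}$. Since $e^z/2\le h(z)\le e^z$ for $z\le0$,
$$Q_m(X\le a)\le\frac{h(\kappa(a-m))}{h(\kappa(2a-m))\,P(X\ge2a)}\le2\exp\big(-\delta\nu^2+C(1+4\delta^2\nu^2)\big).$$
Fix $\delta$ small. The right side is then below $1/2$ once $\nu$ exceeds an absolute constant. Chebyshev's inequality gives $Q_m(X\le\mu(m)+2)\ge1/2$, so $\mu(m)\ge\delta\nu-2$. This is at least $\delta\nu/2$ for large $\nu$. □

### 3.3 Spamming Cost of a Dislike

The expected spamming loss per dislike and the expected number of spammed users per dislike are
$$\psi_K(m)=\frac{E\big(2h(\kappa(X-m))-1\big)_+}{p(m)},\qquad\psi_N(m)=\frac{P(X>m)}{p(m)}.$$

**Lemma 3.**

*(a) We have $\psi_K\le\psi_N\le2$ and $\psi_K(m)\le\kappa(2+2\kappa+m_-)$, where $m_-=\max\{0,-m\}$.*

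*(b) If $m\ge4\kappa$, then $\psi_N(m)\le2e^{-m^2/16}$ and $\psi_K(m)\le C\min\{1,\kappa\}e^{-m^2/16}$.*

*(c) If $\alpha=1$, $1\le M\le\frac14\min\{\kappa,\sqrt\tau\}$ and $m\le M$, then $\psi_K(m)\ge c$.*

*Proof.* We have $2h(z)-1=h(z)(1-e^{-z})$, and $h(z)\ge1/2$ for $z\ge0$. Therefore
$$\psi_K(m)=E_{Q_m}\big(1-e^{-\kappa(X-m)}\big)_+\le\kappa E_{Q_m}(X-m)_+,\qquad\psi_N(m)\le2Q_m(X>m).$$
Part (a) follows because $Q_m$ has mean at most $2\kappa$ and variance at most $2$. For (b), inequality (1) gives $Q_m(X>m+y)\le e^{-m^2/16-y^2/4}$ for $y\ge0$, and we integrate over $y$.

For (c), it suffices to show $Q_m(X-m\ge1/\kappa)\ge c$. If $m<0$, this probability is at least $P(X\ge1/4)\ge c$ by Lemmas 1 and 2.

If $0\le m\le M$, then $X-m$ has density proportional to $f_0(m+y)h(\kappa y)$ under $Q_m$. By log-concavity and (3), $f_0(m+y)\le f_0(m)e^{3\kappa|y|/4}$ for $y\le0$. The unnormalized mass of $(-\infty,1/\kappa]$ is therefore at most $5f_0(m)/\kappa$. For $y\in[1/\kappa,2/\kappa]$ we have $m+y\le2M$, so (3) gives $f_0(m+y)\ge e^{-3}f_0(m)$. That interval has unnormalized mass at least $e^{-3}f_0(m)/(2\kappa)$. □

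### 3.4 Averaging of Dislikes

Let $\Pi$ be the projection onto the unit ball.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be independent draws of $\zeta$ conditioned on a dislike. Put $w=\Pi(-n^{-1/2}\sum_i\zeta_i)$ and $A=\sqrt\tau\,v^Tw$. Then*
$$P(A\ge0)\ge\tfrac12,\qquad EA_-^2\le2,\qquad Ee^{tA_+}\le1+e^{2t\kappa\sqrt n+t^2}\quad(t\ge0).$$
*Moreover, with $\mu=\mu(m)$,*
$$P\big(A<\min\{\sqrt n\mu/8,\ \sqrt\tau/2\}\big)\le2e^{-n\mu^2/64}.$$

*Proof.* Write $-n^{-1/2}\sum_i\zeta_i=Wv/\sqrt\tau+w_\perp$ with $w_\perp\perp v$. Here $W=n^{-1/2}\sum_iX_i$ for independent $X_i\sim Q_m$, and $A$ is $W$ times a factor in $(0,1]$. The first three claims follow from Lemma 2, the variance bound and (1).

The conditional law of $\zeta$ is invariant under orthogonal maps that fix $v$, and $\|\zeta\|\le1$. So (2) gives $Ee^{\gamma^Tw_\perp}\le e^{\|\gamma\|^2/(2(\tau-1))}$ for $\gamma\perp v$. Averaging over $\gamma\sim N(0,\frac{\tau-1}2I)$ in $v^\perp$ yields
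$$Ee^{(\tau-1)\|w_\perp\|^2/4}\le2^{(\tau-1)/2}.$$
Hence $P(\|w_\perp\|>y)\le e^{-\tau y^2/16}$ for $y\ge2$.

Take $a=\sqrt n\mu/(2\sqrt\tau)$ and $y=\max\{2,a\}$. By (1), $P(W<a\sqrt\tau)\le e^{-n\mu^2/16}$. So $W\ge a\sqrt\tau$ and $\|w_\perp\|\le y$ both hold, except with probability $2e^{-n\mu^2/64}$. When they hold, $v^Tw\ge a/(a+y)\ge\min\{a/4,1/2\}$. □

## 4 Performance of the Dislike-Averaging Algorithm

The algorithm runs in stages. Each stage first chooses an exploration radius $s$ from observed waiting times. It then repeatedly moves away from the users who disliked the item. Batches of constant size multiply the margin when the signal is strong, and growing batches later average out the noise. An unusually long wait starts a new stage with more batches of constant size. The integers $n_0,J_0$ are sufficiently large absolute constants.

**Algorithm 1** Dislike averaging

For stages $k=0,1,2,\dots$, set $J=J_02^k$ and $D=\rho^{-2^k}$, and do the following.

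1. *Calibration.* Run $J$ trials. In each trial, draw $d$ uniformly from the unit ball, play $\theta_t=Hd$ until a dislike, and then play $\theta_t=-Hd$ until a dislike. Let $\bar t$ be the average length of a trial, and set
$$s=\max\{\rho,\ (16+\log\bar t\,)^{-1/2}\},\qquad\lambda=1-s+\rho,\qquad w_1=0.$$
2. *Epochs.* For $j=1,2,\dots$, set $g_j=1.1^{(j-J)_+}$ and $n_j=\lceil n_0g_j\rceil$. Until $n_j$ dislikes have occurred, play
$$\theta_t=H\big(\lambda w_j+(s-\rho)u_t'\big),$$
with $u'_t$ fresh and uniform in the unit ball. Put $\zeta_t=(x_t/H-\lambda w_j)/s$. Set $w_{j+1}=\Pi(-n_j^{-1/2}\sum\zeta_t)$, where the sum is over the dislikes of the epoch.
3. *Time limit.* If $D<\sqrt\tau$ and epoch $j$ is unfinished after $\lceil e^{D^2g_j}\rceil$ steps, go to stage $k+1$.

Each step takes $O(\tau)$ arithmetic operations. The choices ensure that $\theta_t\in\mathcal F$, $s\le1/2$, $3/4\le\lambda\le1$ and $\lambda/s\ge2$. Epoch $j$ is an instance of Section 3 with
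$$\alpha=\rho/s,\qquad\kappa=bs,\qquad m_j=\lambda A_j/s,\qquad A_j=\sqrt\tau\,v^Tw_j.$$

We treat the two costs together. For $K$ put $\psi=\psi_K$ and $\beta=\min\{1,b\}$. For $N$ put $\psi=\psi_N$ and $\beta=1$. Within a stage, define
$$G=\min\{\kappa,\sqrt\tau,D\},\qquad\ell=\lceil\log_+G/\log(1/s)\rceil.$$
Thus $G$ is the scale of the margin we aim for, and $\ell$ multiplications by $1/s$ suffice to reach it.

**Lemma 5.** *In every stage, $E[s^{-2}]\le C(1+b^2)$ and $E[2^\ell]\le3(4/3)^J$.*

*Proof.* In a trial, $Z_d=\sqrt\tau\,v^Td$ has density $f_0$. By (4), both centers have dislike probability at least $\frac14e^{-b|Z_d|}$. So (1) gives $E\bar t\le16e^{b^2}$, and the first claim follows from Jensen's inequality.

If $b\le1$, then $\ell=0$. Otherwise put $\omega=\max\{\rho,1/b\}$. Then $G\le\min\{b,D\}\le\omega^{-J/J_0}$, so
$$2^\ell\le2\omega^{-J/J_0}.\tag{5}$$
Let $\omega_0$ be a small absolute constant. If $\omega\ge\omega_0$, then (5) proves the claim for large $J_0$.

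Suppose $\omega<\omega_0$. Since $f_0\le C$, we have $|Z_d|\ge4\sqrt\omega$ except with probability $C\sqrt\omega$. In that case one of the two centers has dislike probability at most
$$P(\rho Z\ge2\sqrt\omega)+e^{-2b\sqrt\omega}\le e^{-1/\omega}+e^{-2/\sqrt\omega}\le2e^{-2/\sqrt\omega}.$$
So a trial is shorter than $e^{1/\sqrt\omega}$ with probability at most $C\sqrt\omega$. More than half of the trials are this short with probability at most $2^J(C\sqrt\omega)^{J/2}\le\omega^{J/8}$.

Outside this event, $\bar t\ge\frac12e^{1/\sqrt\omega}$. Then $s\le\omega^{1/4}$ and $\ell\le4J/J_0$. Together with (5), this gives
$$E[2^\ell]\le2^{4J/J_0}+2\omega^{J/8-J/J_0}\le3(4/3)^J.\qquad\square$$

**Lemma 6.** *The expected cost of stage $k$, given that it starts, is at most $C(2^k+\beta/b^2)$.*

*Proof.* The expected cost of a step is at most twice its dislike probability, so calibration costs at most $4J$. Now condition on $s$.

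For the analysis, let every epoch run to completion, so that all $w_j$ are defined, but charge only the steps within its time limit. This can only increase the cost. Given $w_j$, the perturbations recorded in epoch $j$ are distributed as in Lemma 4. By Wald's identity, the expected cost of the epoch is at most $n_j\psi(m_j)$. We also have
$$E[\psi(m_j)^2]\le C\beta^2.\tag{6}$$
This is immediate when $\beta=1$. When $\beta=b<1$, Lemma 3(a) gives $\psi_K(m_j)\le2b+b(A_j)_-$, and Lemma 4 applies.

*A potential function.* Let $j_0$ be the first $j$ with $g_jG^2\ge1$. For $0\le i\le\ell$ put $\nu_i=\min\{G,s^{-i}\}$. Then $\nu_\ell=G$, and
$$g_j\nu_i^2\ge4^{i-1}\qquad(j\ge j_0).\tag{7}$$
Indeed, if $G\le1$ then $\ell=0$ and $\nu_0=G$, and otherwise $\nu_i\ge2^{i-1}$.

The *level* of epoch $j$ is $-1$ if $m_j<0$. Otherwise it is the largest $i\le\ell$ with $1+m_j\ge\nu_i$. Call the epoch *safe* if
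$$m_j\ge\min\{\sqrt\tau,\ 4\sqrt{g_j}\,G\}.$$
A safe epoch has level $\ell$. Put $V_j=0$ for a safe epoch, and $V_j=2^{\ell-i}\ge1$ for an unsafe epoch of level $i$. We claim that
$$E[V_{j+1}\mid w_j]\le\tfrac34V_j+e^{-g_jG^2}\qquad(j\ge j_0).\tag{8}$$

At level $-1$, this follows from $P(A_{j+1}\ge0\mid w_j)\ge1/2$.

At level $i\ge0$, Lemma 2 gives $\mu(m_j)\ge c\nu_i$. For large $n_0$, Lemma 4 then gives
$$m_{j+1}\ge\min\{\sqrt\tau,\ 4\sqrt{g_{j+1}}\,\nu_i/s\},$$
except with probability $\delta=2\exp(-cn_0g_j\nu_i^2)$. On this event the level rises if $i<\ell$, and the next epoch is safe if $i=\ell$. In both cases $V_{j+1}\le V_j/2$.

The exceptional event contributes at most $2^{\ell+1}\delta$. By (7), for large $n_0$ this is at most $V_j/4$ if epoch $j$ is unsafe, and at most $e^{-g_jG^2}$ if it is safe. This proves (8).

Put $j_1=\max\{j_0,J\}$ and $U=1+2^\ell(3/4)^J$. Either $\ell=0$ or $j_0=1$, so (8) gives $EV_{j_1}\le CU$. For $j\ge j_1$ we have $g_jG^2\ge1.1^{j-j_1}$. Iterating (8) further gives
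$$P(\text{epoch }j\text{ is unsafe})\le EV_j\le CU(3/4)^{j-j_1}\qquad(j\ge j_1).\tag{9}$$

*Early epochs.* We have $g_{j_1}\le1.1\max\{1,\kappa^{-2}\}$. By (6), the epochs $j<j_1$ cost at most $C\beta(J+\kappa^{-2})$ in total.

*Later unsafe epochs.* By (6), (9) and the Cauchy–Schwarz inequality, these cost at most
$$C\beta(1+\kappa^{-2})\sqrt U\sum_{j\ge j_1}\big(1.1\sqrt{3/4}\,\big)^{j-j_1}\le C(U+\beta\kappa^{-2}).$$
Here we used $1.1\sqrt{3/4}<1$, and the fact that $U\le2$ when $\kappa\le1$.

*Later safe epochs.* If $m_j\ge\sqrt\tau$, nobody is spammed. Otherwise $\sqrt\tau>m_j\ge4\sqrt{g_j}\,G$, and there are two cases.

- If $G=\kappa$, Lemma 3(b) bounds the cost by $C\beta\kappa^{-2}(g_j\kappa^2)e^{-g_j\kappa^2}$. Since $g_j\kappa^2\ge1.1^{j-j_1}$, these terms sum to at most $C\beta\kappa^{-2}$.
- If $G=D$, then $D<\sqrt\tau$ and the time limit applies. By (1), the cost is at most $2e^{D^2g_j}P(X>m_j)\le2e^{-3D^2g_j}$. These terms sum to at most $C$.

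Given $s$, the stage therefore costs at most $C(J+U+\beta b^{-2}s^{-2})$. Lemma 5 completes the proof. □

*Proof of Theorem 1(a).* Let $k^*$ be the first stage with $D\ge\min\{C_1(1+b),\sqrt\tau,\sqrt{\log T}\}$, where $C_1$ is a large absolute constant. We claim that once a stage $k\ge k^*$ starts, the next stage plays one of the first $T$ steps with probability at most $1/4$.

If $D\ge\sqrt\tau$ or $D^2\ge\log T$, this probability is zero. Otherwise $D\ge C_1(1+b)$. By (4) and Lemma 4, the mean length of epoch $j$, run to completion, is
$$E\Big[\frac{n_j}{p(m_j)}\Big]\le4n_jEe^{b(A_j)_+}\le8n_je^{2b^2\sqrt{n_j}}\le e^{C(1+b^2)g_j}.$$
By Markov's inequality, some epoch exceeds its limit with probability at most
$$\sum_je^{-D^2g_j/2}\le(J+C)e^{-D^2/2}.$$
Since $J\le J_0\log_2D$, this is at most $1/4$ for large $C_1$.

By Lemma 6, the expected total cost is at most
$$C\sum_{k\ge0}4^{-(k-k^*)_+}\big(2^k+\beta b^{-2}\big)\le C\big(2^{k^*}+(k^*+1)\beta b^{-2}\big).$$
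The definition of $k^*$ gives $2^{k^*}\le C\Gamma_T$. If $b\le1$ then $k^*\le C$, and if $b>1$ then $\beta b^{-2}\le1$. In both cases the cost is at most $C(\Gamma_T+\beta b^{-2})$. □

## 5 Lower Bounds on Spamming Loss

Fix a policy and a finite $T$. Let $\theta^*=rv$, with $v$ drawn from the uniform law $\pi$ on the unit sphere. Expectations in this section include this draw.

Let $\mathcal G_t$ be generated by the policy's randomness and the first $t$ steps, and let $\pi_t$ be the posterior of $v$ given $\mathcal G_t$. Given $\mathcal G_{t-1}$, the user $x_t$ is independent of $v$.

### 5.1 Weak Signals

**Lemma 7.** *We have $E[K_T]\ge c\min\{\rho bT,\max\{1,b^{-1}\}\}$ and $E[N_T]\ge c\min\{T,\max\{1,b^{-2}\}\}$.*

*Proof.* Write $x_t^T\theta^*=b_tY_t$, where $b_t=b\|x_t\|/H\le3b/2$ and $Y_t=\sqrt\tau\,v^Tx_t/\|x_t\|$. Let $I_t=\mathrm{KL}(\pi_t\|\pi)$ and
$$S=\min\{T,\ \inf\{t:I_t>1/512\}\}.$$

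For fixed $x_t$, symmetry, (2) and the Paley–Zygmund inequality give $\pi(Y_t\le-1/2)\ge3/32$. For $t\le S$, Pinsker's inequality then gives $\pi_{t-1}(Y_t\le-1/2)\ge1/16$. Therefore
$$E[K_T]\ge cE\sum_{t\le S}\min\{1,b_t\},\qquad E[N_T]\ge E[S]/16.\tag{10}$$

Given $\mathcal G_{t-1}$ and $x_t$, the mean of $I_t-I_{t-1}$ is the mutual information between $v$ and $y_t$. This is at most the posterior mean of
$$\mathrm{KL}\big(\mathrm{Ber}(h(b_tY_t))\,\|\,\mathrm{Ber}(\tfrac12)\big)\le(2h(b_tY_t)-1)^2\le\min\{1,\ b_t^2Y_t^2/4\}.$$
The Donsker–Varadhan inequality and (2) give $E_{\pi_{t-1}}Y_t^2/4\le I_{t-1}+\log\sqrt2$. Hence
$$E[I_S]\le CE\sum_{t\le S}\min\{1,b_t\}^2.\tag{11}$$

If $P(S<T)\ge1/2$, the left side of (11) is at least $1/1024$. Since $\min\{1,b_t\}\le\frac32\min\{1,b\}$, (10) gives $E[K_T]\ge c\max\{1,b^{-1}\}$ and $E[N_T]\ge c\max\{1,b^{-2}\}$.

Otherwise $E[S]\ge T/2$. Comparing volumes shows that $P(\|x_t\|\ge\epsilon/2\mid\mathcal G_{t-1})\ge3/4$. So (10) gives $E[N_T]\ge cT$ and $E[K_T]\ge cT\min\{1,\rho b\}$. The last bound suffices, because $\rho b>1$ implies $\max\{1,b^{-1}\}=1$. □

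### 5.2 Strong Signals

With a strong signal, a single rare dislike can carry a great deal of information. We therefore track the logarithm of the accumulated prediction loss.

**Lemma 8.** *There is an absolute constant $C_2$ such that $E[K_T]\ge c\Gamma_T$ whenever $\Gamma_T\ge C_2$.*

*Proof.* Put $\Omega=\min\{b,\tau,\log T\}=\rho^{-(\Gamma_T-1)}$. Let $q_t=P(y_t=0\mid\mathcal G_{t-1},x_t)$ and $\bar q_t=E[q_t\mid\mathcal G_{t-1}]$. Define
$$\Lambda_t=1-\sum_{i\le t}\big[(1-y_i)\log q_i+y_i\log(1-q_i)\big],\qquad S=\min\{T,\ \inf\{t:\Lambda_t>\sqrt\Omega\}\}.$$
Likelihoods are at most $1$, so Bayes' formula gives $d\pi_t/d\pi\le e^{\Lambda_t}$.

Given $\mathcal G_{t-1}$ and $v$, step $t$ is an instance of Section 3 with $\alpha=1$, $\kappa=\rho b$ and $m=\sqrt\tau\,v^T\theta_t/\epsilon$. Put $M=4\sqrt{\Lambda_{t-1}}/\rho$. By (2),
$$\pi_{t-1}(m>M)\le e^{\Lambda_{t-1}}\cdot\sqrt2\,e^{-4\Lambda_{t-1}}\le\tfrac12.\tag{12}$$

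Let $t\le S$. For large $C_2$,
$$1\le M\le4\Omega^{1/4}/\rho\le\tfrac14\min\{\rho\Omega,\sqrt\Omega\}\le\tfrac14\min\{\kappa,\sqrt\tau\}.$$
So (12) and Lemma 1 give
$$\bar q_t=E_{\pi_{t-1}}p(m)\ge\tfrac12p(M)\ge\tfrac14P(Z\ge M)\ge\exp(-C\Lambda_{t-1}/\rho^2).\tag{13}$$
Since $p$ is decreasing, (12) also gives $E_{\pi_{t-1}}[p(m)\mathbf 1\{m\le M\}]\ge\bar q_t/2$. By Lemma 3(c),
$$E[K_T]\ge cE\sum_{t\le S}\bar q_t.\tag{14}$$

We now bound the mean increment of $\log\Lambda_t$ given $\mathcal G_{t-1}$. The outcome $y_t=1$ contributes at most $\bar q_t$, because $\Lambda_{t-1}\ge1$ and $-(1-q)\log(1-q)\le q$.

The outcome $y_t=0$ contributes $E[q_t\phi(1/q_t)\mid\mathcal G_{t-1}]$, where $\phi(z)=\log(1+\Lambda_{t-1}^{-1}\log z)$ is concave on $[1,\infty)$. Jensen's inequality with weights $q_t/\bar q_t$ bounds this by $\bar q_t\phi(1/\bar q_t)$. By (13), that is at most $\bar q_t\log(1+C/\rho^2)$. Summing and using (14), we obtain
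$$E\log\Lambda_S\le C\log(1/\rho)\,E[K_T].$$

If $P(S<T)\ge1/2$, the left side is at least $\frac14\log\Omega$, which proves the lemma. Otherwise (13), (14) and $T\ge e^\Omega$ give, for large $C_2$,
$$E[K_T]\ge cT\exp(-C\sqrt\Omega/\rho^2)\ge ce^{\Omega/2}\ge c\Gamma_T.\qquad\square$$

*Proof of Theorem 1(b).* The policy $\theta_t=0$ has $E[K_T]\le T\,E(\rho bZ/2)_+\le\rho bT$, and every policy has $N_T\le T$. Together with part (a), this gives the upper bounds.

If $\Gamma_T<C_2$, the lower bounds follow from Lemma 7. If $\Gamma_T\ge C_2$, then $b>1$, and they follow from Lemma 8 and $N_T\ge K_T$. The prior does not depend on $T$, so monotone convergence covers $T=\infty$. □

## 6 Bounding Training Regret Together with Spamming Loss

Algorithm 1 does not try to predict the feedback well. To control training regret, we eventually switch to maximum likelihood. The analysis of that phase follows the classical argument for predictive coding [9]. What Theorem 2 adds is that the classical rate is compatible with optimal spamming loss.

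**Algorithm 2** Dislike averaging followed by maximum likelihood

1. Run Algorithm 1 for $t_0=t_0(\tau,H,\epsilon)$ steps, with $t_0$ chosen below.
2. For $t>t_0$, play $\theta_t=\hat\theta_{t-1}$, where $\hat\theta_t$ minimizes $F_t$ over $\mathcal F$.

*Proof of Theorem 2.* Here $c',C'$ depend only on $\tau,H,\epsilon$. Put
$$\Delta_t=\hat\theta_t-\theta^*,\qquad\xi_t=-\nabla F_t(\theta^*),\qquad B_t=\int_0^1\nabla^2F_t(\theta^*+a\Delta_t)\,da.$$
The process $\xi_t=\sum_{i\le t}(y_i-h(x_i^T\theta^*))x_i$ is a martingale with bounded increments. First-order optimality over $\mathcal F$ gives
$$\Delta_t^TB_t\Delta_t\le\xi_t^T\Delta_t.\tag{15}$$

We have $B_t\succeq c'\sum_{i\le t}x_ix_i^T$, and the conditional mean of each $x_ix_i^T$ is at least $\epsilon^2I/(\tau+2)$. Azuma's inequality, applied entrywise, shows that $B_t\succeq c'tI$ except with probability $C'e^{-c't}$. On that event, (15) gives $\|\Delta_t\|\le\|\xi_t\|/(c't)$. Applying Azuma's inequality to $\xi_t$ and using $\|\Delta_t\|\le2H$, we obtain, under every policy,
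$$P(\|\Delta_t\|>a)\le C'e^{-c'ta^2}\qquad(a>0).\tag{16}$$

*Spamming loss.* Choose $t_0$ so that the right side of (16) with $a=\epsilon$ sums to at most $1$ over $t\ge t_0$. If $\|\theta^*\|\ge2\epsilon$, $t\ge t_0$ and $\|\Delta_t\|\le\epsilon$, then
$$x_{t+1}^T\theta^*\ge\|\theta^*\|^2-2\epsilon\|\theta^*\|\ge0.$$
So the second phase adds at most $1$ to each of $E[K_T]$ and $E[N_T]$. For arbitrary $\theta^*\neq0$, the event $\hat\theta_t^T\theta^*<0$ requires $\|\Delta_t\|>\|\theta^*\|$. Hence (16) gives $E[K_\infty^\circ]<\infty$.

*Upper bound on regret.* Let $\Sigma=E[h'(x^T\theta^*)xx^T]$ for $x=\theta^*+\epsilon u$, so that $c'I\preceq\Sigma\preceq C'I$. We claim that
$$\big(E\|B_t-t\Sigma\|^2\big)^{1/2}\le C'\sqrt t,\qquad\|E[\xi_t\xi_t^T]-t\Sigma\|\le C'\sqrt t.\tag{17}$$
Indeed, $\|B_t-\nabla^2F_t(\theta^*)\|\le C't\|\Delta_t\|$. The matrix $\nabla^2F_t(\theta^*)-t\Sigma$ is a martingale with bounded increments, plus a drift of norm at most $C'\sum_{i\le t}\|\theta_i-\theta^*\|$. Orthogonality of martingale increments and (16) bound the $L^2$ norm of each of these three terms by $C'\sqrt t$. Finally, $E[\xi_t\xi_t^T]=E[\nabla^2F_t(\theta^*)]$. This proves (17).

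Combining (15)–(17) with the Cauchy–Schwarz inequality,
$$tE[\Delta_t^T\Sigma\Delta_t]\le E[\xi_t^T\Delta_t]+\frac{C'}{\sqrt t}\le\frac t2E[\Delta_t^T\Sigma\Delta_t]+\frac{E[\xi_t^T\Sigma^{-1}\xi_t]}{2t}+\frac{C'}{\sqrt t}.$$
Therefore $E[\Delta_t^T\Sigma\Delta_t]\le\tau/t+C't^{-3/2}$.

For $t\ge t_0$, expand the loss of step $t+1$ around $\theta^*$. The linear term has conditional mean zero, so the expected excess loss is at most
$$\tfrac12E[\Delta_t^T\Sigma\Delta_t]+C'E\|\Delta_t\|^3\le\frac\tau{2t}+C't^{-3/2}.$$
Summing over $t$ gives $\bar R_T\le\frac\tau2\log T+C'$. By convexity,
$$0\le E[R_T]-\bar R_T=E[F_T(\theta^*)-F_T(\hat\theta_T)]\le E[\xi_T^T\Delta_T]\le C'.$$

*Lower bound on regret.* Fix any policy and draw $\theta^*$ uniformly from $\mathcal F$. The posterior predictive law minimizes expected log loss. So the average of $\bar R_T$ is at least the mutual information between $\theta^*$ and the history. By data processing, the Gaussian maximum entropy bound and (16), this information is at least
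$$\log\operatorname{vol}(\mathcal F)-\frac\tau2\log\frac{2\pi e\,E\|\Delta_T\|^2}\tau\ge\frac\tau2\log T-C'.\qquad\square$$

## 7 Conclusion

The minimax spamming loss of multi-topic news dissemination is of order $\min\{\rho bT,\ b^{-1}+\Gamma_T\}$, with absolute constants. This replaces the $O(\log T)$ bound of [1] by a rate that is bounded in $T$ and tight in every parameter. Bounding spam by a multiple of the expected regret cannot give such a result, because that regret is at least $\frac\tau2\log T-O(1)$ in the worst case. When $\|\theta^*\|\ge2\epsilon$, one policy attains both the spamming bound and the optimal leading term of the regret. We have not optimized the additive constant in the regret, which our proof allows to grow exponentially with $H^2$.

## References

[1] Su, Du. "ECE543 Project Report: Regret Minimization for News Dissemination." 2017.

[2] Massoulié, Laurent, Mesrob I. Ohannessian, and Alexandre Proutière. "Greedy-Bayes for targeted news dissemination." ACM SIGMETRICS, 2015.

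[3] Feng, Qing, Tianyi Ma, and Ruihao Zhu. "Satisficing regret minimization in bandits." ICLR, 2025. Extended version: arXiv:2406.06802.

[4] Michel, Thomas, Hossein Hajiabolhassan, and Ronald Ortner. "Regret bounds for satisficing in multi-armed bandit problems." Transactions on Machine Learning Research, 2023.

[5] Abeille, Marc, Louis Faury, and Clément Calauzènes. "Instance-wise minimax-optimal algorithms for logistic bandits." AISTATS, 2021.

[6] Rajaraman, Nived, Yanjun Han, Jiantao Jiao, and Kannan Ramchandran. "Statistical complexity and optimal algorithms for non-linear ridge bandits." arXiv:2302.06025.

[7] Hazan, Elad, Amit Agarwal, and Satyen Kale. "Logarithmic regret algorithms for online convex optimization." Machine Learning 69 (2007): 169–192.

[8] Foster, Dylan J., Satyen Kale, Haipeng Luo, Mehryar Mohri, and Karthik Sridharan. "Logistic regression: the importance of being improper." COLT, 2018.

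[9] Rissanen, Jorma. "Universal coding, information, prediction, and estimation." IEEE Transactions on Information Theory 30 (1984): 629–636.

[10] Flaxman, Abraham D., Adam T. Kalai, and H. Brendan McMahan. "Online convex optimization in the bandit setting: gradient descent without a gradient." SODA, 2005.

[11] Diakonikolas, Ilias, Vasilis Kontonis, Christos Tzamos, and Nikos Zarifis. "Self-directed linear classification." COLT, 2023.

[12] Brascamp, Herm Jan, and Elliott H. Lieb. "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation." Journal of Functional Analysis 22 (1976): 366–389.

[13] Saumard, Adrien, and Jon A. Wellner. "Log-concavity and strong log-concavity: a review." Statistics Surveys 8 (2014): 45–114.

[14] Shamir, Gil I. "Logistic regression regret: what's the catch?" COLT, 2020.
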